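\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\eps}{\epsilon}

\title{A sharp spectral edge condition for ferromagnetic order\\ on loopy sparse graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I determine which monotone upper bounds on the spectral edge of large $k$-regular graphs, for fixed $k\geq 3$, guarantee that the Ising ferromagnet has an ordered phase. If the limiting fraction of adjacency eigenvalues in $[k-\eps,k]$ is at most $\exp(-c/\sqrt{\eps})$, for some $c>0$ and all small $\eps$, there is a spontaneous magnetisation at low temperature, whatever the loop structure. No weaker bound suffices. For every nonincreasing $g$ with $\liminf_{\eps\downarrow0}\sqrt{\eps}\,g(\eps)=0$, I construct two exactly cospectral sequences of connected $k$-regular graphs whose limiting spectrum obeys the bound $\exp(-g(\eps))$. One has a positive transition temperature, and the other is unmagnetised at every positive temperature. Degrees and spectra therefore do not decide whether a graph orders, even when its average spectral dimension is infinite.
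\end{abstract}

\section{Introduction}

The sparse graphs met in physics and in applications usually contain many short loops, and spin models on them can seldom be solved. One way forward is to replace the graph of interest by a random graph that shares some of its features. Coolen \cite{Coolen} proposed to use the degrees and the adjacency spectrum, which fixes the numbers of closed paths of all lengths, and outlined a replica theory for Ising systems on the resulting ensembles; see also \cite{RC,AC}. However far such a theory is developed, its prediction for a given graph can depend only on the degrees and the spectrum. It is thus important to know when these data settle the most basic question, namely whether an ordered phase exists. The main general criteria for order require control at \emph{every} node: a positive Cheeger constant \cite{BS}, return probabilities bounded by $Ct^{-d/2}$ with $d>4$ \cite{DGRSY}, or uniform transience \cite{EST}. A spectrum supplies only averages over nodes, and rare regions can strongly affect percolation \cite{BPT}. In the averaged setting a spectral gap is known to suffice \cite{BLS,AL}, and it has been argued that transience on average is already enough \cite{BCV}. Cospectral regular graphs can differ in connectivity \cite{Haemers}, and spectra and Ising partition functions of small graphs were compared in \cite{Vinci}.

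In this paper I find the exact threshold for criteria that bound the number of eigenvalues near the top of the spectrum of a regular graph. It is the Lifshitz tail $\exp(-c/\sqrt{\eps})$, with arbitrary $c>0$. Such a tail forces order. The proof constructs a potential that converts the averaged bound into a bound at every node, after which the Gaussian field method of \cite{DGRSY} applies. For every weaker monotone bound there are two cospectral sequences that obey it, of which only one orders. No theory based on degrees and spectra alone can describe both.

\section{Definitions}

We consider finite simple graphs $G$ with $N$ nodes and all degrees at most $k$, where $k\geq3$ is fixed. We write $L$ for the Laplacian and $\EE(f)=\bra f,Lf\ket=\sum_{xy}|f_x-f_y|^2$, with the sum running over edges; $f$ may be vector-valued. Let $F_G(\eps)$ be the fraction of eigenvalues of $L$ in $[0,\eps]$. If the $G_n$ are $k$-regular and their adjacency spectra converge weakly to a probability measure $\varrho$, then $\limsup_nF_{G_n}(\eps)\leq\varrho([k-\eps,k])$.

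The Ising ferromagnet on $G$ has weights $\exp(K\sum_{xy}\sigma_x\sigma_y+B\sum_x\sigma_x)$, with $\sigma_x=\pm1$. In bond percolation each edge is open independently with probability $p$, and $C_x$ is the open cluster of $x$. For a sequence $(G_n)$ we define
\[
\underline{m}(K)=\lim_{B\downarrow0}\liminf_{n\to\infty}\frac1N\sum_x\bra\sigma_x\ket,\qquad
\underline{\theta}(p)=\lim_{\ell\to\infty}\liminf_{n\to\infty}\frac1N\sum_x\Prob_p(|C_x|>\ell),
\]
and we define $\overline{m}$ and $\overline{\theta}$ likewise with $\limsup$. The comparison inequalities for the random-cluster model \cite{Grimmett}, with the field represented by an extra node, give
$1-\Ex_{\tanh K}(1-\tanh B)^{|C_x|}\leq\bra\sigma_x\ket\leq1-\Ex_{1-\rme^{-2K}}\rme^{-2B|C_x|}$. Hence
\begin{equation}
\underline{\theta}(\tanh K)\leq\underline{m}(K)\leq\overline{m}(K)\leq\overline{\theta}(1-\rme^{-2K}),
\label{eq:FK}
\end{equation}
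and we may work with percolation throughout. Our two results are the following.

\begin{theorem}\label{thm:order}
Let the graphs $G_n$ have degrees at most $k$, and suppose that for some $c,\eps_0>0$
\begin{equation}
\limsup_{n\to\infty}F_{G_n}(\eps)\leq\rme^{-c/\sqrt{\eps}}\qquad\text{for all }0<\eps\leq\eps_0.
\label{eq:tail}
\end{equation}
For every $\eta>0$ there is a $p<1$, depending only on $k,c,\eps_0,\eta$, with $\underline{\theta}(p)\geq1-\eta$. In particular $\underline{m}(K)\to1$ as $K\to\infty$.
\end{theorem}

\begin{theorem}\label{thm:example}
Let $k\geq3$, and let $g:(0,1)\to(0,\infty)$ be nonincreasing with $\liminf_{\eps\downarrow0}\sqrt{\eps}\,g(\eps)=0$. There are connected simple $k$-regular graphs $G_n$ and $G_n'$ such that:
\begin{enumerate}
\item[(a)] $G_n$ and $G_n'$ have the same adjacency spectrum for every $n$;
\item[(b)] these spectra converge to a measure $\varrho$ with $\varrho([k-\eps,k])\leq\rme^{-g(\eps)}$ for all small $\eps$;
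\item[(c)] on $(G_n)$ we have $\overline{\theta}(p)=0$ for all $p<1$, and $\overline{m}(K)=0$ for all $K\in[0,\infty)$;
\item[(d)] on $(G_n')$ we have $\underline{\theta}(p)>0$ for some $p<1$, and $\underline{m}(K)>0$ for all large $K$.
\end{enumerate}
\end{theorem}

Thus, for nonincreasing $g$, the bound in (b) guarantees an ordered phase on $k$-regular graphs if and only if $\liminf_{\eps\downarrow0}\sqrt{\eps}\,g(\eps)>0$. Sections \ref{sec:gauss} and \ref{sec:order} prove Theorem \ref{thm:order}, and Section \ref{sec:example} proves Theorem \ref{thm:example}.

\section{Comparison with a Gaussian ferromagnet}\label{sec:gauss}

We need a version of the main estimate of \cite{DGRSY} in which the Laplacian is perturbed by a potential $q$ of either sign. The argument in this section is theirs, adapted to that setting.

Suppose $H=L+\diag(q)$ is positive definite. For $\lambda\geq\|H\|$ the matrix $Q=I-H/\lambda$ is positive semidefinite with nonnegative entries, and
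\begin{equation}
H^{-1}=\lambda^{-1}\sum_{n\geq1}Q^{n-1}.
\label{eq:series}
\end{equation}
For $h>0$ the vector $u=hH^{-1}\one$ therefore has positive entries.

\begin{lemma}\label{lem:gauss}
For all $k$, $\beta>0$ and $\eta\in(0,1)$ there are $p<1$ and $C<\infty$ with the following property. If $H$ is positive definite, and $q_x\leq2$, $u_x\leq1$ and $(H^{-6})_{xx}\leq\beta$ for all $x$, then
\[
\Prob_p(|C_x|>\ell)\geq(1-\eta)u_x-Chk^{\ell}\qquad\text{for all nodes $x$ and integers }\ell\geq1.
\]
\end{lemma}

The proof occupies the next two subsections. Its constants depend only on $k,\beta,\eta$.

\subsection{The signs of the field}

Let $\phi$ be a centred Gaussian field with covariance $H^{-1}$. By Jensen's inequality its variances are at most $\beta^{1/6}$, so we can fix $\kappa\geq1$ with $\Prob(|\phi_x|<\kappa)\geq1-\eta$ for all $x$. Put $\psi=\kappa u+\phi$. Concavity of $s\mapsto\Prob(|\phi_x|<s)$ gives
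\[
\Ex\,{\rm sgn}(\psi_x)=\Prob(|\phi_x|<\kappa u_x)\geq(1-\eta)u_x.
\]
The density of $\psi$ is proportional to $\exp(-\frac12\bra\psi,H\psi\ket+\kappa h\sum_y\psi_y)$. Given $|\psi|$, the signs thus form an Ising ferromagnet with couplings $|\psi_y\psi_z|$ and fields $\kappa h|\psi_y|$.

We say that an edge has \emph{rate} $s$ if it is open with probability $1-\rme^{-s}$, and we write $s^+=\max(s,0)$. Given $\psi$, let the edges $yz$ be independent with rates $2\psi_y^+\psi_z^+$, and mark each node $y$ independently with probability $1-\exp(-2\kappa h\psi_y^+)$. By the Edwards--Sokal coupling \cite{Grimmett}, $\Ex\,{\rm sgn}(\psi_x)$ is the probability that $x$ is connected to a marked node. Let $S$ be the set of nodes at distance at least $\ell$ from $x$. At most $k^\ell$ nodes lie outside $S$, and each is marked with probability at most $Ch$. Therefore
\begin{equation}
\Prob(x\leftrightarrow S)\geq(1-\eta)u_x-Chk^\ell.
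\label{eq:connect}
\end{equation}
Since $x\leftrightarrow S$ implies $|C_x|>\ell$, it remains to replace the random rates by a constant.

\subsection{Removing the field one scale at a time}

We use (\ref{eq:series}) with $\lambda=2k+2$ to write $\phi=\sum_{n\geq1}\phi^n$, where the $\phi^n$ are independent centred Gaussian fields with covariances $Q^{n-1}/\lambda$. As $s^6(1-s)^{n-1}\leq Cn^{-6}$ on $[0,1]$, we have ${\rm Var}(\phi^n_y)\leq Cn^{-6}$. The variables $\xi^n_y=4n^2((\phi^n_y)^+)^2$ consequently obey
\begin{equation}
\Ex[\xi^n_y;\ \xi^n_y>n^{-2}]\leq C\rme^{-n^2/C}.
\label{eq:xi}
\end{equation}
By Cauchy--Schwarz and $\sum_nn^{-2}<2$,
\[
2\psi_y^+\psi_z^+\leq(\psi_y^+)^2+(\psi_z^+)^2\leq4\kappa^2+\sum_{n\geq1}(\xi^n_y+\xi^n_z).
\]
For $s\geq1$ and $t\in[0,1]$, let $f_n(s,t)$ be the probability of $x\leftrightarrow S$, averaged over the fields, when $yz$ has rate $s+t(\xi^n_y+\xi^n_z)+\sum_{i>n}(\xi^i_y+\xi^i_z)$. Then $f_n(s,0)=f_{n+1}(s,1)$, and the left side of (\ref{eq:connect}) is at most $f_1(4\kappa^2,1)$.

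Call an edge \emph{critical} if $x\not\leftrightarrow S$ but opening that edge would connect them. Let $E_y$ be the set of edges with an end at distance less than $n$ from $y$. Let $A_y$ be the event that $x\not\leftrightarrow S$ but opening all of $E_y$ would connect them. Russo's formula gives $\partial_sf_n=\sum_e\Prob(e\text{ critical})$ and
\begin{equation}
\partial_tf_n=\sum_{yz}\Ex[\xi^n_y+\xi^n_z;\ yz\text{ critical}]
\leq2n^{-2}\partial_sf_n+k\sum_y\Ex[\xi^n_y;\ \xi^n_y>n^{-2},\,A_y].
\label{eq:russo}
\end{equation}

We first decouple $A_y$ from $\xi^n_y$. We can write $\phi^n=\phi^n_yv+\tilde\phi$, where $\tilde\phi$ is independent of $\phi^n_y$, and the fixed vector $v$ is nonnegative and vanishes at distance $n$ or more from $y$. Raising $\phi^n_y$ thus raises rates in $E_y$ and changes no others. The event $A_y$ is decreasing in the states of the edges of $E_y$, so $\Prob(A_y\mid\phi^n_y)$ is nonincreasing in $\phi^n_y$. By Chebyshev's association inequality and (\ref{eq:xi}), the last expectation in (\ref{eq:russo}) is at most $C\rme^{-n^2/C}\Prob(A_y)$.

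Next we bound $\Prob(A_y)$. On $A_y$ there are nodes $z\leftrightarrow x$ and $z'\leftrightarrow S$ within distance $n$ of $y$. For each of the at most $k^{2n+2}$ possible pairs, fix a path from $z$ to $z'$ in $E_y$ with at most $2n$ edges. If we open these edges in turn, one of them is critical at the moment we reach it. Given the fields, edges are open independently with probability above $\frac12$, so opening the preceding ones costs a factor of at most $4^n$. Thus $\Prob(A_y)\leq k^{2n+2}4^n\sum_{e\in E_y}\Prob(e\text{ critical})$. Each edge lies in at most $2k^n$ sets $E_y$, and so $\sum_y\Prob(A_y)\leq C^n\partial_sf_n$.

We have shown that $\partial_tf_n\leq s_n\partial_sf_n$, with a summable sequence $s_n=2n^{-2}+C^n\rme^{-n^2/C}$. Integration along a line gives $f_n(s,1)\leq f_n(s+s_n,0)=f_{n+1}(s+s_n,1)$. We iterate, and note that $\sum_{i>n}\Ex\,\xi^i_y\to0$ and that the graph is finite. The result is $f_1(4\kappa^2,1)\leq\Prob_p(x\leftrightarrow S)$ with $p=1-\exp(-4\kappa^2-\sum_ns_n)$. This proves Lemma \ref{lem:gauss}. \qed

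\section{Order from a Lifshitz tail}\label{sec:order}

To apply Lemma \ref{lem:gauss} we need a potential that controls $(H^{-6})_{xx}$ at every node and keeps $u_x$ close to one at most nodes. We obtain the first property from a variational problem, modelled on the spherical model \cite{BK} but with one constraint per node. The second will follow from (\ref{eq:tail}).

\subsection{A self-consistent potential}

Fix $0<h\leq\alpha\leq1$. Among all $q$ for which $H=L+\diag(q)$ is positive definite, we minimise
\[
\sum_xq_x+\tfrac15\alpha^6\tr H^{-5}+h^2\bra\one,H^{-1}\one\ket.
\]
On this open domain $q_x>-k$, and the function diverges at the boundary and at infinity. A minimiser therefore exists. With $M=(\alpha H^{-1})^6$ and $u=hH^{-1}\one$, its stationarity equations read
\begin{equation}
M_{xx}+u_x^2=1\qquad\text{for all }x.
\label{eq:stationary}
\end{equation}
The matrix $W=M+uu^{\rm T}$ is positive semidefinite with unit diagonal, so $(LW)_{xx}=\sum_{y\sim x}(1-W_{xy})\geq0$. By Jensen's inequality $(M^{5/6})_{xx}\leq1$, and hence
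\[
q_x+(LW)_{xx}=(HW)_{xx}=\alpha(M^{5/6})_{xx}+hu_x\leq2\alpha.
\]
Since also $\sum_xq_x=\bra\one,H\one\ket>0$, we conclude that
\begin{equation}
q_x\leq2\alpha,\qquad\tr(LM)\leq\tr(LW)\leq2\alpha N.
\label{eq:q}
\end{equation}
Lemma \ref{lem:gauss} thus applies with $\beta=\alpha^{-6}$. In view of (\ref{eq:stationary}), our task is to show that $N^{-1}\tr M$ is small.

The equation $H_{xx}u_x=h+\sum_{y\sim x}u_y$ shows that $u_y\leq(k+2)u_x$ for neighbours $x,y$. It also gives, for every $f$,
\begin{equation}
\bra f,Hf\ket=\sum_{xy}u_xu_y\Big|\frac{f_x}{u_x}-\frac{f_y}{u_y}\Big|^2+h\sum_x\frac{|f_x|^2}{u_x}.
\label{eq:ground}
\end{equation}
As $u\leq1$, this implies $H\geq hI$, so that $\|M\|\leq(\alpha/h)^6$. Taking $f=\one$, we find for $\chi=\log u$ that
\begin{equation}
\EE(\chi)\leq\sum_{xy}\big[2\cosh(\chi_x-\chi_y)-2\big]\leq\sum_xq_x\leq2\alpha N.
\label{eq:chi}
\end{equation}

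\subsection{Decomposition into scales}

Let $T_1\geq1$ and $T_j=2^{j-1}T_1$. We split $M=M_0+\sum_{j\geq1}M_j$ spectrally: $M_0$ carries the eigenvalues below $\rme^{12T_1}$, and $M_j$ those in $[\rme^{12T_j},\rme^{24T_j})$. Only indices $j\leq J$ occur, with $J$ independent of the graph. Put $\Delta_j=N^{-1}\tr M_j$, so that $\sum_{j\geq0}\Delta_j\leq1$.

For $j\geq1$, let $\bv_j(x)$ be row $x$ of $M_j^{1/2}$, and let $\bw_j=\bv_j/u$. Then $|\bv_j(x)|\leq1$ and $\|\bv_j\|^2=N\Delta_j$. On the range of $M_j$ we have $H\leq\alpha\rme^{-2T_j}I$, so (\ref{eq:ground}) gives
\[
\sum_{xy}u_xu_y|\bw_j(x)-\bw_j(y)|^2\leq\tr(HM_j)\leq\alpha\rme^{-2T_j}N\Delta_j.
\]
We now regard each edge as a unit interval, extend $\chi$ and $\bw_j$ linearly along it, and put $u=\rme^\chi$. Primes denote derivatives along edges, and integrals run over all edges. On the edge $xy$ we have $u^2\leq(k+2)u_xu_y$, and therefore
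\begin{equation}
\rme^{2T_j}\int u^2|\bw_j'|^2\leq(k+2)\alpha N\Delta_j.
\label{eq:w}
\end{equation}
Define the height $\zeta_j=(T_j+\chi+\log|\bw_j|)^+$. Where $\zeta_j>0$, define also $\bn_j=\bw_j/|\bw_j|$ and $e_j=\zeta_j'-\chi'=(\log|\bw_j|)'$. At such points $e_j^2+|\bn_j'|^2=|\bw_j'|^2/|\bw_j|^2$, while $\max(1,\zeta_j^2)\leq\rme^{2\zeta_j}=\rme^{2T_j}u^2|\bw_j|^2$. Summing (\ref{eq:w}) over $j$ thus yields
\begin{equation}
\sum_{j\geq1}\int_{\zeta_j>0}\big(e_j^2+\zeta_j^2|\bn_j'|^2\big)\leq(k+2)\alpha N.
\label{eq:errors}
\end{equation}

\subsection{Test functions with summable energy}

By (\ref{eq:errors}), all positive heights have nearly the same slope $\chi'$. If we subtract the heights of smaller scales from those of larger ones, we therefore pay for this slope only once. This is what allows us to reach the exact threshold. We put
\[
Z_0=0,\qquad Z_j=\max(Z_{j-1},\zeta_j),\qquad d_j=Z_j-Z_{j-1},\qquad\bff_j=d_j\bn_j,
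\]
with $\bff_j=0$ where $d_j=0$. All these functions are Lipschitz, and $0\leq d_j\leq\zeta_j$.

At a given point, let $j_1<j_2<\cdots$ be the indices with $d_j>0$. Then $d_{j_1}=\zeta_{j_1}$, and $d_{j_i}=\zeta_{j_i}-\zeta_{j_{i-1}}$ for $i>1$. Lipschitz functions that agree on a set have equal derivatives almost everywhere on it. Hence, almost everywhere,
\[
d_{j_1}'=\chi'+e_{j_1},\qquad d_{j_i}'=e_{j_i}-e_{j_{i-1}}\quad(i>1),
\]
and all other $d_j'$ vanish. It follows that $\sum_j(d_j')^2\leq2(\chi')^2+4\sum_{j:\,\zeta_j>0}e_j^2$. Moreover $|\bff_j'|^2=(d_j')^2+d_j^2|\bn_j'|^2$, and the restriction of $\bff_j$ to the nodes obeys $\EE(\bff_j)\leq\int|\bff_j'|^2$. With (\ref{eq:chi}) and (\ref{eq:errors}) we obtain
\begin{equation}
\sum_{j\geq1}\EE(\bff_j)\leq4(k+3)\alpha N.
\label{eq:energy}
\end{equation}

From now on we consider nodes only. There $\zeta_j=(T_j+\log|\bv_j|)^+\leq T_j$, so that $Z_{j-1}\leq T_j/2$. If $|\bv_j|\geq\rme^{-T_j/4}$, then $d_j\geq T_j/4$. In all cases $\bff_j\cdot\bv_j=d_j|\bv_j|\geq\frac14T_j(|\bv_j|^2-\rme^{-T_j/2})$, and thus
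\begin{equation}
\bra\bff_j,\bv_j\ket\geq\tfrac14T_jN\big(\Delta_j-\rme^{-T_j/2}\big),\qquad\|\bff_j\|\leq T_j\sqrt N.
\label{eq:overlap}
\end{equation}

\subsection{Inserting the spectrum}

Let $\eps_j=(c/(26T_j))^2$, with $T_1$ so large that $\eps_1\leq\eps_0$. Let $\Pi_j$ be the spectral projection of $L$ onto $[0,\eps_j]$. For $G=G_n$ with $n$ large, (\ref{eq:tail}) gives $\tr\Pi_j\leq N\rme^{-25T_j}$ for all $1\leq j\leq J$. Hence $\|\Pi_j\bv_j\|^2=\tr(\Pi_jM_j)\leq N\rme^{-T_j}$. Using also $\|(I-\Pi_j)\bff_j\|^2\leq\EE(\bff_j)/\eps_j$, we find
\[
\bra\bff_j,\bv_j\ket=\bra\bff_j,\Pi_j\bv_j\ket+\bra(I-\Pi_j)\bff_j,\bv_j\ket
\leq T_jN\rme^{-T_j/2}+\frac{26T_j}{c}\sqrt{\EE(\bff_j)N\Delta_j}.
\]
When we compare with (\ref{eq:overlap}) the factors $T_j$ cancel, leaving $\Delta_j\leq5\rme^{-T_j/2}+(104/c)\sqrt{\Delta_j\EE(\bff_j)/N}$. Therefore
\[
\Delta_j\leq10\,\rme^{-T_j/2}+(104/c)^2\,\EE(\bff_j)/N\qquad(j\geq1).
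\]
For the remaining term we use $\tr M_0\leq\|M_0\|\tr\Pi_1+\tr(LM)/\eps_1$. Together with (\ref{eq:q}) and (\ref{eq:energy}), these bounds give
\[
\frac1N\tr M\leq\rme^{-13T_1}+10\sum_{j\geq1}\rme^{-T_j/2}+\frac{2\alpha}{\eps_1}+4(k+3)\Big(\frac{104}{c}\Big)^2\alpha.
\]
We choose first $T_1$ and then $\alpha$ so that the right side is at most $\eta<1$. Neither choice depends on $h$. By (\ref{eq:stationary}) we then have $N^{-1}\sum_xu_x\geq N^{-1}\sum_xu_x^2\geq1-\eta$, and Lemma \ref{lem:gauss} gives
\[
\liminf_{n\to\infty}\frac1N\sum_x\Prob_p(|C_x|>\ell)\geq(1-\eta)^2-Chk^\ell,
\]
with $p$ and $C$ depending only on $k,c,\eps_0,\eta$. We let $h\downarrow0$ and then $\ell\to\infty$. As $\eta$ is arbitrary, this and (\ref{eq:FK}) prove Theorem \ref{thm:order}. \qed

\section{Cospectral graphs with and without order}\label{sec:example}

We take $k=3$ until the last subsection. We build a well connected skeleton, and replace its edges in a sparse family of slabs by small graphs that we call links. These come in a weak and a strong version, which the spectrum cannot distinguish. Exchanging subgraphs is a classical source of cospectral pairs \cite{Schwenk,GM}, and the layered skeleton is similar in spirit to the spaces of \cite{Laakso}.

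\subsection{Weak and strong links}

A \emph{tube} of order $r\geq1$ has $r^2$ layers, each a copy of $\{0,1\}^{2r}$, with equal strings in consecutive layers joined by an edge. The first layer is the set of leaves of a complete binary tree of depth $2r$, and the last layer is the set of leaves of a second such tree. The two roots are the terminals. Each layer also carries a perfect matching. In the \emph{weak} tube every matching flips the first bit. In the \emph{strong} tube the matching of layer $t$ flips bit number $t$ modulo $2r$. The terminals have degree two, and all other nodes have degree three.

Without its trees, the weak tube is a disjoint union of ladders of length $r^2$. Its terminals are therefore connected with probability at most
\begin{equation}
4^r\big[1-(1-p)^2\big]^{r^2-1},
\label{eq:weak}
\end{equation}
which tends to zero as $r\to\infty$, for every $p<1$.

For the strong tube we use the second moment method for random paths \cite{BPP}. Let a path run from the first terminal to a uniformly chosen leaf, pass through the layers while using the matching of each with probability $\frac12$, and then run up to the second terminal. Let $Y$ be the average of $p^{-|\gamma|}1_{\{\gamma\text{ open}\}}$ over these paths $\gamma$. Then $\Ex Y=1$ and $\Ex Y^2=\Ex p^{-D}$, where $D$ counts the edges shared by two independent paths. The terminals are thus connected with probability at least $1/\Ex p^{-D}$.

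In either tree, the two paths share $i$ or more edges with probability at most $2^{-i}$. In the layers, consider the bitwise sum modulo two of their strings. It starts as independent fair bits $z_1,\ldots,z_{2r}$, and layer $t$ replaces $z_t$ by a fresh fair bit $z_{t+2r}$. Sharing an edge in layer $t$, or from layer $t$ to layer $t+1$, requires $z_{t+1}=\cdots=z_{t+2r-1}=0$. Divide the $r^2+2r$ bits into $r+2$ blocks of length $r$. Each such window contains a block, and each block lies in at most $r$ windows. So at most $2r$ edges are shared for each all-zero block. For $p^3>\frac12$, H\"older's inequality gives
\[
\Ex p^{-D}\leq\Big[\sum_{i\geq0}2^{-i-1}p^{-3i}\Big]^{2/3}\Big[1+2^{-r}(p^{-6r}-1)\Big]^{(r+2)/3}.
\]
This tends to one as $p\uparrow1$, uniformly in $r$. So does the probability of crossing a strong tube.

To replace an edge $xy$ by a \emph{link} of order $r$, we delete it and add nodes $v,w$, edges $xv$ and $vw$, and two tubes of order $r$. The active tube has one terminal joined to $v$ and the other to $y$. The idle tube has both terminals joined to $w$. In a weak link the active tube is weak and the idle one strong, and in a strong link the roles are exchanged. Both links preserve degrees and add the same number $b_r$ of nodes, all of degree three. The sequence $b_r$ is increasing.

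\begin{lemma}\label{lem:cospectral}
Changing weak links into strong links of the same order preserves the adjacency spectrum.
\end{lemma}

\begin{proof}
Call the layers of a tube and the generations of its trees its slices. The number of neighbours that a node has in any slice depends only on its own slice, and is the same for both kinds of tube. The functions that are constant on every slice thus form an invariant subspace, on which the action of the adjacency matrix does not depend on the kinds of the tubes. Its orthogonal complement is the direct sum, over all tubes, of the functions supported on one tube that sum to zero on each slice. These vanish at the terminals, so each summand is invariant, and its spectrum depends only on the order and kind of its tube. Every link contains one tube of each kind.
\end{proof}

\subsection{The skeleton}

We use integers $1=P_0<P_1<\cdots$, each dividing the next, and integers $0=a_0<a_1<\cdots$ with $a_r\geq a_{r-1}+3$. They will be specified below. Every cubic bipartite Ramanujan graph has a Ramanujan 2-lift \cite{MSS}. Starting from the cube, we thus obtain a cubic bipartite graph on a set $X_r$ of size $2^{a_r-a_{r-1}}$ whose Laplacian gap is at least $3-2\sqrt2>\frac16$. We split its edges into perfect matchings $\tau_{r,0},\tau_{r,1},\tau_{r,2}$.

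The skeleton $\Gamma_R$ has nodes $(t,\omega)$, with layer index $t\in\mathbb{Z}/3P_R\mathbb{Z}$ and $\omega\in X_1\times\cdots\times X_R$. Horizontal edges join $(t,\omega)$ to $(t+1,\omega)$. Write $t=3i+s$ with $s\in\{0,1,2\}$. The \emph{level} of layer $t$ is the least $r\leq R$ with $P_r\nmid i$, or $R$ if there is none. In a layer of level $r$ we apply the matching $\tau_{r,s}$ to the coordinate $\omega_r$. This graph is simple, cubic and connected.

Let $U_r$ be the space of functions that do not depend on $\omega_1,\ldots,\omega_r$. It is invariant under the Laplacian $L_\Gamma$ of the skeleton, and the orthogonal projection onto it has diagonal entries $2^{-a_r}$. We claim that, with $C_0=3000$ and $1\leq r\leq R$,
\begin{equation}
\|f\|^2\leq C_0P_{r-1}^2\,\EE_\Gamma(f)\qquad\text{for all }f\perp U_r.
\label{eq:poincare}
\end{equation}
By invariance it suffices to treat $f\in U_{r-1}\cap U_r^\perp$ for each $r$. The restriction $f_t$ to any layer then has mean zero in $\omega_r$. Cut the cycle of layers into arcs of at most $6P_{r-1}$ layers, each containing a triple $t_0,t_1,t_2$ of level $r$. Let $\EE_A$ be the energy of $f$ within such an arc $A$. For $t\in A$ we have $\|f_t-f_{t_s}\|^2\leq6P_{r-1}\EE_A$, and so
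\[
\tfrac16\|f_t\|^2\leq\sum_s\bra f_t,(I-\tau_{r,s})f_t\ket
\leq\sum_s\Big[2\bra f_{t_s},(I-\tau_{r,s})f_{t_s}\ket+4\|f_t-f_{t_s}\|^2\Big]\leq74P_{r-1}\EE_A.
\]
Summation over $t$ and over the arcs gives (\ref{eq:poincare}).

For $r\leq R$, the \emph{$r$-walls} are the layers $t\equiv0,1,2$ modulo $3P_r$. The \emph{$r$-zone} consists of the layers with $-a_r\leq t\leq a_r+2$ modulo $3P_r$. Whenever a horizontal edge has both ends in an $r$-zone, we replace it by a link whose order is the largest such $r$. We call the result $G_R$ if all links are weak, and $G_R'$ if all are strong. Both graphs are simple, cubic and connected, and Lemma \ref{lem:cospectral} gives (a). The $r$-zone and the links of order $r$ together contain at most $\delta_r|\Gamma_R|$ nodes, where
\[
\delta_r=(b_r+1)a_r/P_r.
\]

\subsection{The spectral edge and the choice of scales}

Fix $r\leq R$. Consider the functions $f$ on $G_R$ that vanish on all zones and links of order above $r$, and whose restriction $f_0$ to the skeleton is orthogonal to $U_r$. Within a link of order at most $r$ that replaces $xy$, every node, and also $y$, can be reached from $x$ in at most $b_r$ steps. We always take $x$ to be the end $(t,\omega)$ and $y$ the end $(t+1,\omega)$. Cauchy--Schwarz gives
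\[
\EE_\Gamma(f_0)\leq b_r\EE(f),\qquad\|f\|^2\leq3b_r\|f_0\|^2+2b_r^2\EE(f).
\]
By (\ref{eq:poincare}) it follows that $\EE(f)\geq\lambda_r\|f\|^2$, with $\lambda_r=[(3C_0+2)b_r^2P_{r-1}^2]^{-1}$. Counting the constraints on $f$, the min--max principle shows that the fraction of Laplacian eigenvalues of $G_R$ strictly below $\lambda_r$ is at most
\begin{equation}
2^{-a_r}+\sum_{i>r}\delta_i.
\label{eq:count}
\end{equation}

We now choose the scales recursively. Given $P_{r-1}$, $a_{r-1}$ and a candidate for $P_r$, let $a_r$ be the least integer with
\begin{equation}
a_r\geq a_{r-1}+3,\qquad a_r\geq2g(\lambda_{r+1})+1,\qquad2^{a_r}\geq P_r^{13}.
\label{eq:a}
\end{equation}
For small $\eps$, take as candidate the largest multiple of $P_{r-1}$ for which $\lambda_{r+1}\geq\eps$. At fixed $r$, this $P_r$ is of order $\eps^{-1/2}$, and $a_r=O(g(\eps)+\log(1/\eps))$ since $g$ is nonincreasing. Our assumption $\liminf\sqrt\eps\,g(\eps)=0$ therefore lets us make $a_r/P_r$ arbitrarily small. We fix $P_r>P_{r-1}$ so that
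\begin{equation}
\delta_r\leq2^{-r-a_{r-1}}.
\label{eq:delta}
\end{equation}
In particular $\sum_r\delta_r\leq1$, so at least half of all nodes belong to the skeleton.

By (\ref{eq:a}) and (\ref{eq:delta}), the quantity (\ref{eq:count}) is at most $2^{1-a_r}\leq\rme^{-g(\lambda_{r+1})}$. We pass to a subsequence of values $R\to\infty$ along which the spectra converge to some $\varrho$. For $\lambda_{r+1}\leq\eps<\lambda_r$ we obtain
\[
\varrho([3-\eps,3])\leq\varrho((3-\lambda_r,\infty))\leq\rme^{-g(\lambda_{r+1})}\leq\rme^{-g(\eps)},
\]
which is (b).

\subsection{Absence of order with weak links}

Fix $p<1$. Percolation on $G_R$ induces independent percolation on the skeleton, in which a replaced edge is open when its link is crossed. Let $w_r$ be the supremum of the crossing probabilities of weak links of order at least $r$. By (\ref{eq:weak}), $w_r\to0$.

Deleting the $r$-walls cuts the skeleton into components, which we call boxes. All layers between the walls have level at most $r$, so $\omega_{r+1},\ldots,\omega_R$ are constant in a box. A box thus has at most $3P_r$ layers, with at most $2^{a_r}$ nodes in each.

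Let $x$ be a skeleton node outside the $r$-zone. An open self-avoiding path from $x$ to the first wall that it meets must cross one side of the zone. After its last visit to the outer layer of that side, it stays in the zone and uses at least $a_r$ links of order at least $r$. There are at most $2\cdot2^{a_r}$ possible starting nodes for this final part. Between two horizontal steps it uses at most one matching edge, so there are at most $4^{a_r}$ choices for its first $a_r$ links. Hence the cluster of $x$ leaves its box with probability at most $2(8w_r)^{a_r}$.

At fixed $r$, the fraction of skeleton nodes whose box touches a link of order above $r'$ tends to zero as $r'\to\infty$, uniformly in $R$, by (\ref{eq:delta}). A cluster confined to any other box has size bounded in terms of $r$ and $r'$. The skeleton nodes therefore contribute at most $\delta_r+2(8w_r)^{a_r}$ to $\overline\theta(p)$. As $r$ is arbitrary, they contribute nothing. The same follows for the nodes inside links of order at most $r'$, since a large cluster of such a node contains an end of its link. The remaining nodes form a fraction at most $\sum_{i>r'}\delta_i$, which tends to zero. So $\overline\theta(p)=0$, and (\ref{eq:FK}) gives (c).

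\subsection{Presence of order with strong links}

We apply Lemma \ref{lem:gauss} to $\Gamma_R$ with $H=L_\Gamma+hI$ and $0<h\leq1$, so that $u=\one$. Decomposing along the invariant spaces $U_{r-1}\cap U_r^\perp$ and $U_R$, and using (\ref{eq:poincare}) and (\ref{eq:a}), we get
\[
(H^{-6})_{xx}\leq\sum_{r=1}^R(C_0P_{r-1}^2)^6\,2^{-a_{r-1}}+h^{-6}2^{-a_R}\leq2C_0^6+1
\]
once $R$ is large enough. Letting $R\to\infty$, then $h\downarrow0$, and then $\ell\to\infty$, we find a $p_0<1$ with $\underline\theta(p_0)\geq\frac12$ for the skeletons. Choose $p\in[p_0,1)$ such that strong links of all orders are crossed with probability at least $p_0$. The skeleton holds at least half of the nodes of $G_R'$, so $\underline\theta(p)\geq\frac14$ for $(G_R')$. With (\ref{eq:FK}) this gives (d).

\subsection{Larger degrees}

For $k>3$ we take the Cartesian products of $G_R$ and $G_R'$ with the complete graph on $k-2$ nodes. These are connected, $k$-regular and cospectral. The new Laplacian eigenvalues are at least $k-2$, so (b) persists. Each product is spanned by $k-2$ disjoint copies of its cubic factor, so (d) persists. Finally, a cluster of the product projects into a cluster of the cubic factor at parameter $1-(1-p)^{k-2}<1$, so (c) persists. This completes the proof of Theorem \ref{thm:example}. \qed

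\section{Interpretation and simple tests}

\subsection{Origin of the exponent}

The construction explains where the threshold comes from. To isolate a region with cross-section $V$, a slab of weak links needs a thickness of order $\log V$. If the slabs are to occupy a vanishing fraction of the graph, their spacing $P$ must be much larger than $\log V$. The regions between them then produce a fraction of roughly $1/V$ of eigenvalues at distance $\eps\approx P^{-2}$ from the spectral edge. This fraction is $\exp(-o(1/\sqrt\eps))$. Theorem \ref{thm:order} shows that no other arrangement of weak regions can destroy order with a tail as thin as (\ref{eq:tail}).

\subsection{Known spectra}

The spectrum of tree-like regular graphs \cite{McKay} has a gap below $k$, so Theorem \ref{thm:order} recovers the existence of their ordered phase. A loopy test case without a gap is the degree four Cayley graph of the lamplighter group studied in \cite{GZ}. Its spectrum has atoms of mass $1/(2^b-1)$ at $4\cos(\pi a/b)$, for coprime $0<a<b$. Only denominators $b$ of order at least $\eps^{-1/2}$ contribute to $[4-\eps,4]$, so (\ref{eq:tail}) holds. Every sequence of 4-regular graphs with this limiting spectrum therefore orders. The same exponent $\frac12$ occurs for sparse Erd\H{o}s--R\'enyi graphs \cite{HMT}, although their unbounded degrees place them outside our assumptions.

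\subsection{Spectral dimension}

With $g(\eps)=\eps^{-1/3}$, Theorem \ref{thm:example} gives graphs without an ordered phase for which $\int\rmd\varrho(\mu)\,(k-\mu)^{-s}$ is finite for every $s$. Their average spectral dimension is infinite, and the case $s=1$ is the spectral form of transience on average. The criterion of \cite{BCV}, which is formulated for averages within a single infinite graph, thus fails for sequences of finite graphs. For the same reason, the hypotheses of \cite{DGRSY,EST} cannot be replaced by their averages over nodes.

\section{Consequences for spectral ensembles and remaining questions}

For the programme of \cite{Coolen}, Theorem \ref{thm:order} identifies a class of targets on which spectral matching is safe as far as the existence of order is concerned. If the limiting spectrum of a sequence of regular graphs obeys (\ref{eq:tail}), then every sequence with the same degree and limiting spectrum orders, with a common lower bound on the transition temperature. Theorem \ref{thm:example} shows that this guarantee cannot be extended to any weaker monotone edge bound. The graphs $G_n$ and $G_n'$ define the same ensemble, so even its exact solution would misdescribe one of the two sequences.

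Two questions are not settled here. First, I do not claim that either sequence is typical of that maximum entropy ensemble, and it would be interesting to know whether its typical graphs order. Second, Theorem \ref{thm:example} provides one ambiguous spectrum under each weak bound, and does not say that every spectrum violating (\ref{eq:tail}) is ambiguous. In particular, I do not know whether all 6-regular sequences with the limiting spectrum of the simple cubic lattice have an ordered phase. A proof that they do would have to use more than an upper bound on the spectral edge.

\end{document}
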